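\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DReg}{\textnormal{\textsc{D-Reg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Gradient-Variation Dynamic Regret without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

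\begin{document}
\maketitle

\begin{abstract}
Gradient-variation bounds on dynamic regret under first-order feedback are known for smooth losses, and smoothness is usually regarded as unavoidable. We determine what is achievable without it. Consider Lipschitz convex losses in dimension $d$, with gradient variation $V_T$, comparator path length $P_T$, and any fixed number $K\ge2$ of subgradient queries per round. For $T\ge d(1+P_T)$, the minimax dynamic regret is
\[
\widetilde\Theta\Big(\sqrt d+\sqrt{(1+P_T)V_T}+\min\big\{\sqrt d\,(1+P_T),\ d^{3/2}\sqrt{(1+P_T)V_T}\big\}\Big),
\]
and we also find the rate for all shorter horizons. Two algorithms, neither of which knows $P_T$ or $V_T$, attain the displayed rate. The first is deterministic and recovers the known guarantee for smooth losses, with $\widetilde\cO(\sqrt d)$ in place of the smoothness constant. The second is randomized and has no term linear in $P_T$. The lower bound already holds for a fixed convex function plus a drifting linear term. We also prove that feedback at the played point alone cannot achieve this rate.
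\end{abstract}

\section{Introduction}

In online convex optimization, a learner repeatedly picks a point $x_t$ in a convex set $\X\subseteq\R^d$ and then pays $f_t(x_t)$ for a convex loss $f_t$ that it did not know in advance. In a changing environment, performance is measured by the dynamic regret \citep{zinkevich} against comparators $u_1,\dots,u_T\in\X$, as a function of their path length:
\[
\DReg_T(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
\]
The worst-case rate is $\Theta(\sqrt{T(1+P_T)})$ \citep{ader}. When the losses change gradually, one hopes to replace $T$ by the gradient variation \citep{chiang,yang}
\begin{equation}\label{eq:V}
V_T=\sum_{t=2}^T\delta_t^2,\qquad \delta_t=\sup_{x\in\X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|.
\end{equation}

\paragraph{Smooth Losses.}
\citet{sword} proved the bound $\cO(\sqrt{(1+P_T)(1+P_T+V_T)})$ for smooth losses. Related guarantees now cover intervals \citep{interval} and unbounded domains \citep{unconstrained}. Our starting point is the work of \citet{yuzhao}. They derived this bound from a correction to the gradient, and they weakened the smoothness requirement of earlier reductions to smoothness on $\X$ alone. Their paper leaves the question of how much of the theory survives when that last requirement is dropped.

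\paragraph{Nonsmooth Losses.}
The standard reason for assuming smoothness is that a single fixed Lipschitz loss, for which $V_T=0$, forces regret $\Omega(\sqrt T)$ on first-order methods \citep{ny,yang}. Accordingly, the static bound of \citet{holder} for H\"older-smooth losses becomes $\cO(\sqrt T)$ in the Lipschitz case. This obstruction needs $d\gtrsim T$, however. For a fixed loss, MetaGrad has regret $\cO(d\log T)$ \citep{metagrad}. Other approaches exploit slow variation through stronger access to the losses, such as exact proximal steps \citep{implicit} or a known nonsmooth part \citep{yang}. We know of no earlier dynamic regret bound for nonsmooth losses that uses $\cO(1)$ subgradients per round and replaces the polynomial dependence on $T$ by $V_T$.

\paragraph{Our Contributions.}
We determine the minimax rate in all four parameters $T,d,P_T,V_T$, up to powers of $\log T$ (Theorem~\ref{thm:minimax} and Table~\ref{tab:main}). For $T\ge d(1+P_T)$, put $N=1+P_T$. Apart from an initial cost $\sqrt d$, there are three regimes.
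\begin{itemize}
\item If $V_T\ge dN$, the rate is $\sqrt{NV_T}$, as it is for linear losses.
\item If $N/d^2\le V_T\le dN$, the rate is $\sqrt d\,N$, whatever the value of $V_T$.
\item If $V_T\le N/d^2$, the rate is $d^{3/2}\sqrt{NV_T}$.
\end{itemize}
Our algorithms query the played point and one further point in each round. The extra query is needed: without it, the regret can be polynomially larger, even for $d=\cO(\log T)$ (Theorem~\ref{thm:one}).

\begin{table}[t]
\centering\small
\caption{Dynamic regret for convex losses, with $N=1+P_T$ and $T\ge dN$.}\label{tab:main}
\medskip
\begin{tabular}{llcc}
\toprule
Works & Dynamic regret & Queries & Smoothness\\
\midrule
\citet{ader} & $\cO(\sqrt{TN})$ & 1 & No\\
\citet{sword} & $\cO(\sqrt{NV_T}+N)$ & 1 & Yes\\
\citet{yuzhao} & $\cO(\sqrt{NV_T}+N)$ & 1 & Yes\\
\midrule
Theorem~\ref{thm:first} & $\cO(\sqrt{NV_T})+\widetilde\cO(\sqrt d\,N)$ & 2 & No\\
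Theorem~\ref{thm:second} & $\widetilde\cO(\sqrt d+d^{3/2}\sqrt{NV_T})$ & 2 & No\\
Theorem~\ref{thm:minimax} & $\widetilde\Omega(\sqrt d+\sqrt{NV_T}+\min\{\sqrt d\,N,d^{3/2}\sqrt{NV_T}\})$ & $\cO(1)$ & No\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} builds a subroutine that Sections~\ref{sec:first} and~\ref{sec:second} turn into the two algorithms. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists open questions. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation, Assumptions, and Definitions}

Norms are Euclidean unless marked otherwise, and $a_+=\max\{a,0\}$, $a_-=(-a)_+$. The symbols $\cO$ and $\Omega$ hide constants that depend at most on the number of queries per round. A tilde also hides powers of $\log(2T)$. The horizon $T$ is known.

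\begin{assumption}[Boundedness]\label{ass}
The set $\X$ is compact and convex, with diameter at most $1$. Each $f_t:\X\to\R$ is convex and comes with a subgradient selection $x\mapsto\nabla f_t(x)$ of norm at most $1$.
\end{assumption}

For diameter $D$ and gradient bound $G$, replace $P_T$ by $P_T/D$ and $V_T$ by $V_T/G^2$, and multiply the regret by $GD$. In the upper bounds we translate $\X$ and pass to its affine hull, so that $0\in\X$ and $\X$ has nonempty interior.

The variation \eqref{eq:V} refers to the given selections, which need not be continuous. A basic example is $f_t=F+\phi_t$, where $F$ is an unknown nonsmooth function with a fixed selection and $\phi_t$ is differentiable. Then $V_T$ is the gradient variation of $(\phi_t)$.

\begin{definition}[$K$-query learner]
In round $t$, a $K$-query learner commits to $x_t$. It then chooses up to $K$ points of $\X$ one after another, and observes $f_t$ and $\nabla f_t$ at each.
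\end{definition}

Feedback at several points is common in this area; the Sword algorithm of \citet{sword} uses $\cO(\log T)$ points per round. Our deterministic bounds hold for every sequence of losses and comparators. For randomized learners, both sequences are fixed in advance.

\subsection{Review of Existing Approaches}

Optimistic methods predict $g_t=\nabla f_t(x_t)$ by $g_{t-1}$. The prediction error has two parts:
\begin{equation}\label{eq:split}
g_t-g_{t-1}=\underbrace{\nabla f_t(x_t)-\nabla f_{t-1}(x_t)}_{\text{drift }\xi_t}+\underbrace{\nabla f_{t-1}(x_t)-\nabla f_{t-1}(x_{t-1})}_{\text{kink }\kappa_t}.
\end{equation}
The drift satisfies $\|\xi_t\|\le\delta_t$. \citet{yuzhao} distinguish two treatments of the remaining error.

\paragraph{Correction-type Analysis.}
Here $L$-smoothness gives $\|\kappa_t\|\le L\|x_t-x_{t-1}\|$, and a negative movement term pays for it \citep{sword,yuzhao}. For $f_t(x)=|x|$, an arbitrarily short step across zero has $|\kappa_t|=2$, so this fails.

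\paragraph{Bregman-type Analysis.}
Here squared gradient differences are charged to the slack in the linearization of the losses \citep{yan}. The comparison again uses smoothness. We also use this slack, but we put an observable part of it into the algorithm's objective.

\section{A General Method for Absorbing Kinks}\label{sec:method}

A large kink carries information. The two subgradients that reveal it give a better lower model of the loss than either gives alone.

\begin{lemma}\label{lem:hinge}
With $\kappa_{t+1}$ as in \eqref{eq:split}, every $u\in\X$ satisfies
\[
f_t(u)-f_t(x_t)\ge\ip{g_t}{u-x_t}+\ip{\kappa_{t+1}}{u-x_{t+1}}_+ .
\]
\end{lemma}

This suggests an auxiliary game. In each round a \emph{tracker} receives an optimism vector $m_t$ and outputs $x_t\in\X$. It then receives vectors $\kappa_t,\xi_t$, which define the surrogate loss
\begin{equation}\label{eq:surrogate}
\ell_t(u)=\ip{m_t+\kappa_t+\xi_t}{u-x_t}+\ip{\kappa_t}{u-x_t}_+ .
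\end{equation}
Since $\ell_t(x_t)=0$, its dynamic regret is $-\sum_t\ell_t(u_t)$. We want a bound that charges for $\xi_t$ and not for $\kappa_t$.

\paragraph{Parameters.}
Let $\rho=\sqrt{2\log(2T)}$. The \emph{perturbed} tracker uses $\sigma=32\rho$ and requires $\|\kappa_t\|\le2$. The \emph{unperturbed} tracker uses $\sigma=0$ and requires $\kappa_t=0$. In both cases put
\[
\Gamma=\sigma(\sqrt d+\rho),\qquad J=\lceil\log_2(2T)\rceil .
\]
The tracker keeps a budget $B$, initially $\Gamma+1/T$. It hedges over the step sizes $\eta_j=2^j/B$, $j\in[J]$, with prior $\pi_j\propto2^{-j}$. The weights and the weighted decisions form a single variable in the compact convex set
\[
\Z=\{z=(p,w_1,\dots,w_J):\ p\in\Delta_J,\ w_j\in p_j\X\},\qquad Az=\textstyle\sum_jw_j\in\X,
\]
where $\Delta_J$ is the probability simplex. With $0/0=0$, define a regularizer and a movement cost by
\[
R(z)=B\,\KL(p\,\|\,\pi)+\sum_j\frac{\|w_j\|^2}{2\eta_jp_j},\qquad
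c(z',z)=\begin{cases}\sum_j(\Gamma+\eta_j^{-1})\|w_j-w_j'\|&\text{if }p=p',\\+\infty&\text{otherwise.}\end{cases}
\]

\paragraph{Updates.}
Starting from $W_0=0$, and with $v\sim\mathcal N(0,\sigma^2I_d)$, the tracker computes
\begin{align}
z_t(v)&=\argmin_{z\in\Z}\big\{W_{t-1}(z)+R(z)+\ip{m_t-v}{Az}\big\},\qquad x_t=\E_v[Az_t(v)],\label{eq:play}\\
W_t(z)&=\min_{z'\in\Z}\Big\{W_{t-1}(z')+\ell_t(Az')+\|\xi_t\|^2\textstyle\sum_jp_j'\eta_j+c(z',z)\Big\}.\label{eq:work}
\end{align}
Let $S$ be the sum of $\|\xi_s\|^2$ since the last restart, including the current round. If $S>B^2$, the tracker restarts with $W_t=0$ and budget $2\sqrt S$.

\begin{proposition}\label{prop:tracker}
Over at most $T$ rounds, for all admissible inputs and all comparators of path length at most $P\le T-1$, both trackers satisfy
\[
-\sum_t\ell_t(u_t)\le15\sqrt{1+P}\,\bigg(\Gamma+\frac1T+2\sqrt{\textstyle\sum_t\|\xi_t\|^2}\bigg)+\Gamma P .
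\]
\end{proposition}

\begin{proof}[Proof Sketch]
Use the expected minimum of the perturbed objective as a potential, and let $\zeta(v)=\ip{\kappa_t}{Az_t(v)-x_t}$. This variable has mean zero. The linear error $\kappa_t$ acts as a small shift of the Gaussian, so it lowers the potential by a small multiple of $\E|\zeta|$, up to a negligible tail. The hinge passes through the mean $x_t$, so it raises the potential by a larger multiple of $\E|\zeta|$. This comparison holds however concentrated the perturbed leaders are. The regularizer handles $\xi_t$. Finally, letting the comparator move in \eqref{eq:work} barely affects the potential, because $\|v\|$ rarely exceeds $\Gamma$. Appendix~\ref{app:method} has the proof.
\end{proof}

Several ingredients have earlier sources. Playing the expected perturbed leader goes back to \citet{kv}, and the likelihood-ratio view of its stability follows \citet{dp}. The function $W_t$ is a work function, and \eqref{eq:play} is a regularized Gaussian relative of the functional Steiner point used for convex body chasing \citep{sellke}; see also \citet{argue}. The grid of step sizes follows \citet{ader} and \citet{sword}. The step specific to our problem is the cancellation of the kink by the hinge.

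\section{Dynamic Regret with a Dimension-Free Leading Term}\label{sec:first}

Algorithm~\ref{alg:first} feeds the decomposition \eqref{eq:split} to the perturbed tracker.

\begin{algorithm}[ht]
\caption{Perturbed Tracking with Hinge Corrections}\label{alg:first}
\begin{algorithmic}[1]
\State Set $m_1=\kappa_1=0$ and obtain $x_1$ from the perturbed tracker.
\For{$t=1,\dots,T$}
\State Play $x_t$ and query $g_t=\nabla f_t(x_t)$.
\State Send $\kappa_t$ and $\xi_t=g_t-m_t-\kappa_t$ to the tracker.
\State Send $m_{t+1}=g_t$ and obtain $x_{t+1}$.
\State Query $\nabla f_t(x_{t+1})$ and set $\kappa_{t+1}=\nabla f_t(x_{t+1})-g_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:first}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:first} is a deterministic two-query learner such that, for all comparator sequences simultaneously,
\[
\DReg_T(u_{1:T})\le\cO\Big(\sqrt{(1+P_T)V_T}+\big(\sqrt{d\log(2T)}+\log(2T)\big)(1+P_T)\Big).
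\]
\end{theorem}

The first term has no dimension factor and no logarithm. The proof, in Appendix~\ref{app:first}, uses $V_T$ only to bound $\sum_t\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|^2$, so changes away from the played points are not charged.

The gradient correction of \citet{yuzhao} applies on top of Theorem~\ref{thm:first}. It supplies the negative movement term used in the analysis of games.

\begin{corollary}\label{cor:movement}
Run Algorithm~\ref{alg:first} on $\bar f_t(x)=\frac12\big(f_t(x)+\ip{x_t-x_{t-1}}{x}\big)$, with $x_0=x_1$. Its dynamic regret on $(f_t)$ satisfies the bound of Theorem~\ref{thm:first} with the additional term $-\frac14\sum_{t=2}^T\|x_t-x_{t-1}\|^2$.
\end{corollary}

\paragraph{Computation.}
Unrolling \eqref{eq:work} shows that $z_t(v)$ is the endpoint of a solution to a convex program with $\cO(tdJ)$ variables. An error $\epsilon$ in each mean in \eqref{eq:play} adds at most $3\epsilon T$ to the bound (Appendix~\ref{app:first}), so the mean can be estimated by sampling. These computations make no queries to the losses.

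\section{Dynamic Regret without the Linear Path-Length Term}\label{sec:second}

Theorem~\ref{thm:first}, like the bound of \citet{sword}, grows linearly in $P_T$ even when the losses hardly change. In that regime it is better to spend many rounds preparing each decision.

Ideally we would give the tracker an optimism equal to the gradient at the point it then outputs. For a discontinuous and drifting gradient field we cannot expect to find such a fixed point. We instead find a distribution over points that satisfies the corresponding variational inequality on average. The tool is an accuracy certificate for a cutting-plane method \citep{certificates}; see also the expected variational inequalities of \citet{evi}.

\paragraph{Choosing the Optimism.}
For an unperturbed tracker with current work function $W$, define the convex function
\[
\Psi(y)=\min\{W(z)+R(z):z\in\Z,\ Az=y\},\qquad y\in\X .
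\]
If $y$ is interior and $\nabla\Psi(y)$ is any subgradient, the optimism $-\nabla\Psi(y)$ makes the tracker output exactly $y$.

\paragraph{Searching for a Certificate.}
Let $k=\lceil7d\log(2T)\rceil$. A \emph{search} lasts $k$ rounds and starts from $C=\X$. In round $t$ it queries the current loss at the centroid $y_t$ of $C$, and sets
\begin{equation}\label{eq:search}
h_t=\nabla f_t(y_t)+\nabla\Psi(y_t),\qquad C\leftarrow C\cap\{y:\ip{h_t}{y_t-y}\ge0\}.
\end{equation}

\begin{lemma}\label{lem:certificate}
Suppose the tracker has received at most $T$ drift vectors, each of norm at most $2$. After a search, there is a probability vector $\lambda$ over its $k$ rounds such that
\[
\sum_t\lambda_t\ip{h_t}{y_t-u}\le1/T\qquad\text{for all }u\in\X .
\]
\end{lemma}

Split time into consecutive blocks $I_1,I_2,\dots$, where $k\le|I_1|<2k$ and all later blocks have length $k$. If $T<k$, there is just one block. Algorithm~\ref{alg:second} alternates between two trackers, so that one searches while the other plays.

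\begin{algorithm}[ht]
\caption{Tracking with Sampled Certificates}\label{alg:second}
\begin{algorithmic}[1]
\State Create unperturbed trackers $\mathcal T_0$ and $\mathcal T_1$.
\State In $I_1$, play online gradient descent with step size $|I_1|^{-1/2}$.
\For{each block $b\ge2$}
\State During the last $k$ rounds of $I_{b-1}$, use the second query to run a search for $\mathcal T_{b\bmod2}$.
\State Draw a search round $s_b$ from the distribution $\lambda$ of Lemma~\ref{lem:certificate}.
\State Send $m_b=-\nabla\Psi(y_{s_b})$ to $\mathcal T_{b\bmod2}$, and play its output $\hat x_b=y_{s_b}$ throughout $I_b$.
\State After $I_b$, send it the drift $\xi_b=\frac1k\sum_{t\in I_b}\nabla f_t(\hat x_b)-\nabla f_{s_b}(\hat x_b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:second}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:second} is a two-query learner such that, for every comparator sequence,
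\[
\E\,\DReg_T(u_{1:T})\le\cO\Big(\sqrt k+k^{3/2}\sqrt{(1+\min\{P_T,T/k\})\,V_T}\Big),\qquad k=\lceil7d\log(2T)\rceil .
\]
\end{theorem}

In fixed dimension this is $\widetilde\cO(1+\sqrt{(1+P_T)V_T})$. It improves the bound of \citet{sword} and \citet{yuzhao} even for smooth losses once $P_T\gg k^3(1+V_T)$, at the price of randomization and a second query. The two algorithms can also be merged.

\begin{corollary}\label{cor:both}
One five-query learner, knowing neither $P_T$ nor $V_T$, satisfies the bounds of both Theorem~\ref{thm:first} and Theorem~\ref{thm:second}.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:second}.

\section{Minimax Optimality}\label{sec:lower}

Define
\[
\mathcal R_K(T,d,P,V)=\sup_{\X\subseteq\R^d}\ \inf_{\text{learner}}\ \sup_{V_T\le V,\ P_T\le P}\E\,\DReg_T(u_{1:T}).
\]
The domain and losses obey Assumption~\ref{ass}, and the infimum is over randomized $K$-query learners that know $P$ and $V$.

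\begin{theorem}\label{thm:minimax}
Fix $K\ge2$ and let $0\le P,V\le T$. With $T/0=\infty$, put
\[
n=\min\Big\{d,\ T,\ \max\Big\{\frac T{1+P},\Big(\frac TV\Big)^{1/3}\Big\}\Big\},\qquad N=\min\Big\{1+P,\frac Tn\Big\}.
\]
Then
\[
\mathcal R_K(T,d,P,V)=\widetilde\Theta\Big(\sqrt n+\sqrt{(1+P)V}+\min\big\{\sqrt n\,N,\ n^{3/2}\sqrt{NV}\big\}\Big).
\]
In particular, $n=d$ and $N=1+P$ whenever $T\ge d(1+P)$. If $d\ge32\log(2(K+1)T)$, the lower bound holds without logarithmic factors.
\end{theorem}

The last term needs a particular construction. Gradually introducing a new hard function in each episode spends too much variation. We instead hide many independent hard problems inside one fixed convex function, each near its own boundary point of the domain. A weak linear term then selects the problem to be solved, and only this linear term contributes to $V_T$.

A similar construction separates one query from two. A learner who must play every point it inspects pays for overshooting a kink, much as in posted-price learning \citep{kl}.

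\begin{theorem}\label{thm:one}
Let $P\ge1$, $0<V\le P$, $T\ge4P^{6/5}V^{-1/5}$ and $d\ge16\log(2T)$. On a Euclidean ball in $\R^d$, every learner that observes only $f_t(x_t)$ and $\nabla f_t(x_t)$ has expected dynamic regret $\Omega(P^{4/5}V^{1/5})$ on some instance satisfying Assumption~\ref{ass}, $P_T\le P$ and $V_T\le V$.
\end{theorem}

For $V=1$, $P=(T/4)^{5/6}$ and $d=\lceil16\log(2T)\rceil$, this is $\Omega(T^{2/3})$, whereas Theorem~\ref{thm:second} gives $\widetilde\cO(T^{5/12})$. Both theorems of this section are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

With two subgradients per round, gradient-variation dynamic regret does not require smoothness, and Theorem~\ref{thm:minimax} gives the price in the dimension up to logarithms. Three questions remain. We have no matching upper bound for feedback at the played point alone. We do not know whether Theorem~\ref{thm:second} needs randomization. Finally, our algorithms use few queries but solve large convex programs, and versions with a per-round cost close to gradient descent would be valuable.

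\section*{AI-use Statement}
The results and the text of this paper were produced by an AI system. The proofs have not been formally verified.

\appendix

\section{Omitted Details in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:hinge}}

Apply the subgradient inequality at $x_{t+1}$ and then at $x_t$:
\begin{align*}
f_t(u)&\ge f_t(x_{t+1})+\ip{g_t+\kappa_{t+1}}{u-x_{t+1}}\\
&\ge f_t(x_t)+\ip{g_t}{u-x_t}+\ip{\kappa_{t+1}}{u-x_{t+1}} .
\end{align*}
Also $f_t(u)\ge f_t(x_t)+\ip{g_t}{u-x_t}$. Take the larger of the two bounds. \qed

\subsection{Two Auxiliary Lemmas}

Each $W_t$ is bounded, convex and lower semicontinuous on $\Z$, since these properties survive the partial minimization \eqref{eq:work}. The function $R$ is nonnegative, convex and continuous on $\Z$. If $z$ and $z'$ have the same weights $p$, then $\|w_j\|$, $\|w_j'\|$ and $\|w_j-w_j'\|$ are all at most $p_j$. Hence
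\begin{equation}\label{eq:lip}
|R(z)-R(z')|\le\sum_j\eta_j^{-1}\|w_j-w_j'\|,\qquad \|Az-Az'\|\le\sum_j\|w_j-w_j'\|\le1 .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $U:\Z\to\R$ be convex and lower semicontinuous. Then $U+R$ has a unique minimizer $z^*$. Writing $w_j=p_jy_j$ and $w_j^*=p_j^*y_j^*$ with $y_j,y_j^*\in\X$, every $z\in\Z$ satisfies
\[
(U+R)(z)\ge(U+R)(z^*)+\frac B2\|p-p^*\|_1^2+\sum_j\frac{p_j}{2\eta_j}\|y_j-y_j^*\|^2 .
\]
\end{lemma}

\begin{proof}
A minimizer exists by compactness. Suppose $p_j^*=0$, and move a fraction $s$ of the way toward $(\pi,0,\dots,0)$. The term $Bp_j\log(p_j/\pi_j)$ changes by $B\pi_js\log s$, while by convexity the other terms increase by at most a constant times $s$. For small $s$ this contradicts minimality.

Thus $p^*>0$, and $R$ is differentiable at $z^*$. Optimality and convexity give $U(z)-U(z^*)\ge-\ip{\nabla R(z^*)}{z-z^*}$. So $(U+R)(z)-(U+R)(z^*)$ is at least the Bregman divergence of $R$, which equals
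\[
B\,\KL(p\,\|\,p^*)+\sum_j\frac{p_j}{2\eta_j}\|y_j-y_j^*\|^2 .
\]
Pinsker's inequality gives the stated bound, and uniqueness follows from it.
\end{proof}

In particular $z_t(v)$ is well defined, and it is continuous in $v$ by uniqueness and compactness.

\begin{lemma}\label{lem:shift}
Let $\sigma=32\rho$ and $v\sim\mathcal N(0,\sigma^2I_d)$. If $\varphi:\R^d\to[0,4]$ is measurable and $\|a-a'\|\le8$, then
\[
\E\varphi(v+a)\le\sqrt2\,\E\varphi(v+a')+2/T .
\]
\end{lemma}

\begin{proof}
Let $\mu=\|a-a'\|/\sigma\le1/(4\rho)\le1/4$. Under the law of $v+a$, the log-likelihood ratio against the law of $v+a'$ is $\mathcal N(\mu^2/2,\mu^2)$. Since $\mu^2/2+\mu\rho<1/3$, it exceeds $1/3$ with probability at most $e^{-\rho^2/2}=1/(2T)$. Outside that event the ratio is at most $e^{1/3}<\sqrt2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tracker}}

Fix an epoch, that is, a period between restarts, with budget $B$. For bounded $U:\Z\to\R$ define
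\[
\Phi(U)=\E_v\inf_{z\in\Z}\{U(z)+R(z)-\ip v{Az}\}.
\]
This functional is concave in $U$. We first show that the update \eqref{eq:work} satisfies
\begin{equation}\label{eq:step}
\Phi(W_t)\ge\Phi(W_{t-1})-\frac{\|\xi_t\|^2}B-\frac\Gamma T .
\end{equation}
Put $\kappa=2\kappa_t$ and
\begin{align*}
H(z)&=W_{t-1}(z)+\ip{m_t}{Az-x_t},\\
H_1(z)&=H(z)+2\ip{\xi_t}{Az-x_t}+2\|\xi_t\|^2\textstyle\sum_jp_j\eta_j,\\
H_2(z)&=H(z)+\ip\kappa{Az-x_t}+\ip\kappa{Az-x_t}_+ .
\end{align*}
Then $z_t(v)$ minimizes $H(z)+R(z)-\ip v{Az}$. Moreover $W_t(z)=\min_{z'}\{\bar H(z')+c(z',z)\}$, where $\bar H=(H_1+H_2)/2$.

\paragraph{Optimism.}
Evaluate $\Phi(H)$ at its minimizers $z_t(v)$. The optimism term has mean zero by \eqref{eq:play}, and the other terms have mean at least $\Phi(W_{t-1})$. So $\Phi(H)\ge\Phi(W_{t-1})$.

\paragraph{Drift.}
Fix $v$, let $z^*=z_t(v)$, and use the notation of Lemma~\ref{lem:growth}. We have $Az-Az^*=\sum_jp_j(y_j-y_j^*)+\sum_j(p_j-p_j^*)y_j^*$. Since $\|y_j^*\|\le1$, Young's inequality gives
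\[
2\ip{\xi_t}{Az-Az^*}\ge-\sum_jp_j\Big(\frac{\|y_j-y_j^*\|^2}{2\eta_j}+2\eta_j\|\xi_t\|^2\Big)-\frac B2\|p-p^*\|_1^2-\frac{2\|\xi_t\|^2}B .
\]
Adding Lemma~\ref{lem:growth}, we obtain for every $z$
\[
H_1(z)+R(z)-\ip v{Az}\ge H(z^*)+R(z^*)-\ip v{Az^*}+2\ip{\xi_t}{Az^*-x_t}-\frac{2\|\xi_t\|^2}B .
\]
Minimize over $z$ and take expectations. This yields $\Phi(H_1)\ge\Phi(H)-2\|\xi_t\|^2/B$.

\paragraph{Kink.}
For the unperturbed tracker $H_2=H$. For the perturbed tracker, define
\[
\phi(v)=\min_z\{H(z)+R(z)-\ip v{Az-x_t}\},\qquad\zeta(v)=\ip\kappa{Az_t(v)-x_t}.
\]
Then $\E\phi(v)=\Phi(H)$, $\E\zeta(v)=0$ and $|\zeta|\le\|\kappa\|\le4$. Evaluating $\phi(v-\kappa)$ at its minimizer shows that $\phi(v-\kappa)\ge\phi(v)+\zeta(v-\kappa)$ for every $v$. Since $r+r_+=\max\{r,2r\}$,
\begin{align*}
\min_z\{H_2(z)+R(z)-\ip v{Az-x_t}\}&\ge\max\{\phi(v-\kappa),\phi(v-2\kappa)\}\\
&\ge\phi(v-\kappa)+\zeta(v-2\kappa)_+\\
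&\ge\phi(v)+\zeta(v-\kappa)_+-\zeta(v-\kappa)_-+\zeta(v-2\kappa)_+ .
\end{align*}
Let $\nu=\E\zeta(v)_+=\E\zeta(v)_-$. Taking expectations and applying Lemma~\ref{lem:shift} to the last three terms gives
\[
\Phi(H_2)-\Phi(H)\ge2\cdot\frac{\nu-2/T}{\sqrt2}-\sqrt2\,\nu-\frac2T\ge-\frac5T .
\]

\paragraph{Comparator Movement.}
By \eqref{eq:lip}, for all $z,z'$,
\[
c(z',z)+R(z)-\ip v{Az}\ge R(z')-\ip v{Az'}-(\|v\|-\Gamma)_+ .
\]
Hence $\Phi(W_t)\ge\Phi(\bar H)-\E(\|v\|-\Gamma)_+$. The last expectation vanishes if $\sigma=0$. Otherwise, the Gaussian tail bound $\Pr(\|v\|>\sigma(\sqrt d+r))\le e^{-r^2/2}$ bounds it by
\[
\sigma\int_\rho^\infty e^{-r^2/2}\,dr\le\frac\sigma\rho e^{-\rho^2/2}=\frac{16}T .
\]

By concavity, $\Phi(\bar H)\ge\frac12\Phi(H_1)+\frac12\Phi(H_2)$. The tail errors are zero when $\sigma=0$, and total at most $19/T\le\Gamma/T$ otherwise. This proves \eqref{eq:step}.

\paragraph{One Epoch.}
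Suppose first that the epoch $I$ has $\sum_{t\in I}\|\xi_t\|^2\le B^2$, and let $W$ be its final work function. Since $\Phi(0)\ge-\E\|v\|\ge-\Gamma$, summing \eqref{eq:step} gives $\Phi(W)\ge-B-2\Gamma$.

On the other hand, $\Phi(W)\le W(z)+R(z)$ for every fixed $z$. Choose $j\in[J]$ with $\sqrt{1+P}<2^j\le2\sqrt{1+P}$. In \eqref{eq:work}, follow the path with $p_j=1$ and $w_j=u_t$. Let $P_I$ be the path length within $I$. Using $\pi_j\ge2^{-j}$, we get
\[
\Phi(W)\le\sum_{t\in I}\ell_t(u_t)+\eta_jB^2+(\Gamma+\eta_j^{-1})P_I+Bj+\eta_j^{-1}.
\]
Since $B\ge\Gamma$ and $1+j\le2^j$, the two bounds imply
\begin{equation}\label{eq:epoch}
-\sum_{t\in I}\ell_t(u_t)\le2\Gamma+B\big(1+j+2^j+2^{-j}(1+P)\big)+\Gamma P_I\le7B\sqrt{1+P}+\Gamma P_I .
\end{equation}

\paragraph{All Epochs.}
If an epoch ends with a restart in round $t$, apply \eqref{eq:epoch} with $\xi_t$ replaced by zero. This changes no decision in the epoch. It changes $\ell_t$ by at most $\|\xi_t\|$, which is at most half of the next budget. The budgets at least double at each restart, and the largest one satisfies $B^*\le\Gamma+1/T+2\sqrt{\sum_t\|\xi_t\|^2}$. They therefore sum to at most $2B^*$. The total regret is at most $14B^*\sqrt{1+P}+B^*+\Gamma P$. \qed

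\section{Omitted Proofs in Section~\ref{sec:first}}\label{app:first}

\subsection{Proof of Theorem~\ref{thm:first}}

In Algorithm~\ref{alg:first} we have $m_t+\kappa_t+\xi_t=g_t$, $\|\kappa_t\|\le2$ and $\sum_t\|\xi_t\|^2\le1+V_T$. Apply Lemma~\ref{lem:hinge} with $u=u_t$ for $t<T$, and the subgradient inequality for $t=T$:
\[
\DReg_T(u_{1:T})\le-\sum_{t=1}^T\ip{g_t}{u_t-x_t}-\sum_{t=2}^T\ip{\kappa_t}{u_{t-1}-x_t}_+\le-\sum_{t=1}^T\ell_t(u_t)+2P_T .
\]
The second step replaces $u_{t-1}$ by $u_t$ in each hinge. Proposition~\ref{prop:tracker} completes the proof, since $\Gamma=\cO(\sqrt{d\log(2T)}+\log(2T))$. \qed

\medskip
Suppose instead that $x_t\in\X$ is only within $\epsilon$ of the mean in \eqref{eq:play}. Then $\ell_t$ differs from the surrogate centered at the exact mean by at most $(\|g_t\|+\|\kappa_t\|)\epsilon\le3\epsilon$, uniformly on $\X$. The same holds when $\xi_t$ is replaced by zero, because $\|m_t+\kappa_t\|\le1$. Thus \eqref{eq:step} loses at most $3\epsilon$ per round.

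\subsection{Proof of Corollary~\ref{cor:movement}}

Let $S_T=\sum_{t=2}^T\|x_t-x_{t-1}\|^2$. The losses $\bar f_t$ satisfy Assumption~\ref{ass} and have variation at most $V_T+2S_T$. As in Proposition~1 of \citet{yuzhao}, the three-point identity gives
\[
\sum_t\ip{x_t-x_{t-1}}{x_t-u_t}=\frac{S_T}2+\frac12\sum_t\big(\|x_t-u_t\|^2-\|x_{t-1}-u_t\|^2\big)\ge\frac{S_T}2-\frac12-P_T .
\]
The regret on $(f_t)$ is twice the regret on $(\bar f_t)$ minus this sum. By Theorem~\ref{thm:first} it is at most
\[
\cO\Big(\sqrt{(1+P_T)(V_T+S_T)}+\Gamma(1+P_T)\Big)-S_T/2 .
\]
Finally, $\cO(\sqrt{(1+P_T)S_T})\le S_T/4+\cO(1+P_T)$. \qed

\section{Omitted Proofs in Section~\ref{sec:second}}\label{app:second}

We first check the choice of optimism. If $m=-\nabla\Psi(y)$, then $y$ minimizes $\Psi+\ip m\cdot$ over $\X$. A point $z$ attaining $\Psi(y)$ therefore minimizes $W+R+\ip m{A\,\cdot}$ over $\Z$. This minimizer is unique by Lemma~\ref{lem:growth}, so the tracker outputs $Az=y$. Each cut in \eqref{eq:search} passes through an interior point of $C$. Hence $C$ keeps a nonempty interior, and every $y_t$ is interior to $\X$.

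\subsection{Proof of Lemma~\ref{lem:certificate}}

Since $c$ satisfies the triangle inequality, $W(z)\le W(z')+c(z',z)$ for all $z,z'$. Let $z^*$ minimize $W+R$. For $y\in\X$, compare it with $z=(p^*,p_1^*y,\dots,p_J^*y)$. We have $\Gamma=0$ and $\eta_j^{-1}\le B/2$, so \eqref{eq:lip} gives $\Psi(y)\le\min\Psi+B$. The hypothesis on the drifts gives $B\le4\sqrt T$. Consequently, for every search round $t$ and every $y\in\X$,
\begin{equation}\label{eq:semi}
\ip{h_t}{y-y_t}\le1+\Psi(y)-\Psi(y_t)\le5\sqrt T .
\end{equation}

By the minimax theorem, it suffices to rule out a point $u\in\X$ with $\ip{h_t}{y_t-u}>1/T$ for all $t$. Suppose there is one. Then every $h_t$ is nonzero. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume of a convex body \citep{grunbaum}. So the final set $C$ has volume at most $(1-1/e)^k\operatorname{vol}\X$.

Let $\alpha=1/(1+5T^{3/2})\ge(2T)^{-3}$. By \eqref{eq:semi}, every $y\in\X$ satisfies
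\[
\ip{h_t}{y_t-(1-\alpha)u-\alpha y}\ge(1-\alpha)/T-5\alpha\sqrt T=0 .
\]
Thus $C$ contains $(1-\alpha)u+\alpha\X$, which forces $(2T)^{-3d}\le(1-1/e)^k$. This is false for $k\ge7d\log(2T)$, because $-7\log(1-1/e)>3$. \qed

\subsection{Proof of Theorem~\ref{thm:second}}

\paragraph{Averaging the Comparator.}
Let $I$ be an interval with first round $t_0$. Let $\bar u_I$ be the mean of the $u_t$ over $I$, and let $V_I,P_I$ be the variation and path length within $I$. Since $\sum_{t\in I}(\bar u_I-u_t)=0$, convexity gives
\begin{equation}\label{eq:average}
\sum_{t\in I}\big(f_t(\bar u_I)-f_t(u_t)\big)\le\sum_{t\in I}\ip{\nabla f_t(\bar u_I)-\nabla f_{t_0}(\bar u_I)}{\bar u_I-u_t}\le|I|^{3/2}\sqrt{V_I}\,\min\{1,P_I\}.
\end{equation}
Write $\bar u_b=\bar u_{I_b}$ and $\bar P=\min\{P_T,T/k\}$. We have $\sum_b\min\{1,P_{I_b}\}^2\le1+\bar P$. By Cauchy--Schwarz, replacing $u_t$ by $\bar u_b$ on every block costs at most $(2k)^{3/2}\sqrt{(1+\bar P)V_T}$.

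\paragraph{Regret Decomposition.}
On $I_1$, online gradient descent has regret at most $\sqrt{2k}$ against $\bar u_1$. If there is no other block, we are done. For $b\ge2$, the average subgradient at $\hat x_b$ over $I_b$ equals $h_{s_b}+m_b+\xi_b$. Hence
\begin{equation}\label{eq:block}
\sum_{t\in I_b}\big(f_t(\hat x_b)-f_t(\bar u_b)\big)\le k\ip{h_{s_b}}{y_{s_b}-\bar u_b}+k\ip{m_b+\xi_b}{\hat x_b-\bar u_b}.
\end{equation}
Condition on everything before the draw of $s_b$. By Lemma~\ref{lem:certificate}, the first term has expectation at most $k/T$. These terms contribute at most $1$ in total.

\paragraph{Tracker Regret.}
The round $s_b$ and the block $I_b$ lie in a window of $2k$ rounds, and each round belongs to at most two such windows. The norm of $\xi_b$ is at most the sum of the $\delta_t$ within its window. Therefore $\sum_b\|\xi_b\|^2\le4kV_T$.

For $b\ge2$ we have $\|\bar u_{b+1}-\bar u_b\|\le\frac1k\sum_{t\in I_b}\|u_{t+k}-u_t\|$. So $(\bar u_b)_{b\ge2}$ has path length at most $P_T$, and trivially at most $T/k$. The same bounds hold for its even and odd subsequences. Apply Proposition~\ref{prop:tracker} to each tracker. For every outcome of the draws, the last terms in \eqref{eq:block} sum to at most
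\[
30k\sqrt{1+\bar P}\,\big(1/T+4\sqrt{kV_T}\big)=\cO\Big(1+k^{3/2}\sqrt{(1+\bar P)V_T}\Big),
\]
where we used $k\le T$ and $\bar P\le T/k$. Adding the contributions proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:both}}

Simulate both algorithms, with decisions $x_t^1$ and $x_t^2$, and play $\omega_tx_t^1+(1-\omega_t)x_t^2$ for some $\omega_t\in[0,1]$. The loss is at most $f_t(x_t^2)+\omega_tr_t$, where $r_t=f_t(x_t^1)-f_t(x_t^2)$. Let $r_t'=f_{t-1}(x_t^1)-f_{t-1}(x_t^2)$, with $r_1'=0$. Integrating subgradients along the segment from $x_t^2$ to $x_t^1$ gives $|r_t-r_t'|\le\delta_t$ for $t\ge2$.

Choose $\omega_t$ by an unperturbed tracker on $[0,1]$, with optimism $r_t'$ and drift $r_t-r_t'$. By Proposition~\ref{prop:tracker}, the total loss exceeds that of either algorithm by $\cO(\sqrt{1+V_T})$, which both bounds absorb. In round $t$ it suffices to query $x_t^1,x_{t+1}^1,x_t^2,y_t$ and $x_{t+1}^2$. \qed

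\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use random instances drawn before play, so we may fix the learner's random bits. Some instances have diameter at most $3$ and subgradients of norm at most $18$. Replacing $\X$ by $\X/3$ and $f_t(x)$ by $f_t(3x)/54$ restores Assumption~\ref{ass}. This does not increase the variation, and it divides the regret by $54$. After rescaling, each switch of the comparator adds at most $1$ to its path length.

\subsection{Lower Bound in Theorem~\ref{thm:minimax}}

Count the played point as an additional query, so that there are $Q=K+1$ queries per round. The definitions give $1\le n\le\min\{d,T\}$, $1\le N\le1+P$ and $nN\le T$. It suffices to prove each of the three terms separately.

We need a form of the classical sign-guessing bound \citep{ny,bgp}. For $s\in\{\pm1\}^q$, let
\[
\chi_s(y)=\max_{i\le q}(-s_iy_i),\qquad y\in\mathcal C_q=[-q^{-1/2},q^{-1/2}]^q .
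\]
Its minimum is $-q^{-1/2}$, attained at $s/\sqrt q$.

\begin{lemma}\label{lem:signs}
There are subgradient selections for the functions $\chi_s$ with the following property. If $s$ is uniform and at most $q/4$ adaptive queries are made, then with probability at least $1/2$ every query $y$ has $\chi_s(y)\ge0$.
\end{lemma}

\begin{proof}
To answer a query $y$, inspect the signs $s_i$ in order of decreasing $|y_i|$, with ties broken by index. Stop at the first $i$ with $s_iy_i\le0$. Then $\chi_s(y)=|y_i|\ge0$, and we return the gradient of the $i$-th affine piece. If there is no such $i$, all signs have been inspected, and we return the gradient of the first active piece. In both cases the answer depends only on inspected signs.

Each newly inspected sign stops the scan with conditional probability at least $1/2$. So a query uncovers at most two new signs in expectation, and all queries together uncover at most $q/2$. A query with $\chi_s(y)<0$ requires all $q$ signs to have been uncovered. Markov's inequality finishes the proof.
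\end{proof}

\paragraph{The Term $\sqrt n$.}
Take $q=\lfloor n\rfloor$ and $f_t=\chi_s$ for all $t$, with comparator $s/\sqrt q$. No round has negative regret. With probability at least $1/2$, each of the first $\lfloor q/(4Q)\rfloor$ rounds has regret at least $q^{-1/2}$. If $q<4Q$, the first round alone gives $\Omega(1)$, since $s_1y_1\le0$ with probability at least $1/2$.

\paragraph{The Term $\sqrt{(1+P)V}$.}
This is the usual argument with linear losses \citep{ader}. On $[-\frac12,\frac12]$ let $f_t(x)=\frac12\sqrt{V/T}\,s_tx$, with independent uniform signs $s_t$. Then $V_T\le V$, and the learner's expected loss is zero. Split time into $N_0=\min\{\lfloor1+P\rfloor,T\}$ intervals of length at least $\lfloor T/N_0\rfloor$, and use the best endpoint on each. By Khintchine's inequality the expected regret is $\Omega(N_0\sqrt{V/T}\sqrt{T/N_0})=\Omega(\sqrt{(1+P)V})$.

\paragraph{The Third Term: Construction.}
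If $n<32Q$, the preceding bound covers this term up to a constant. If $d<32\log(2QT)$, it covers it up to $\cO(\log^{3/2}(2T))$. Assume that neither holds, and set
\[
q=\lfloor n/2\rfloor,\qquad\tau=\lfloor q/(8Q)\rfloor=\Theta(n),\qquad M=2QT .
\]
There are unit vectors $a_1,\dots,a_M\in\R^{d-q}$ with pairwise inner products at most $1/2$. Indeed, a pair of normalized random sign vectors violates this with probability at most $e^{-(d-q)/8}\le M^{-2}$.

Let the domain be the product of the unit ball of $\R^{d-q}$ and $\mathcal C_q$, with points $(x,y)$. Draw independent uniform sign vectors $s^1,\dots,s^M$, and define
\[
F(x,y)=\max\Big\{0,\ \max_{e\le M}\Big[\frac{16\ip{a_e}x-15}{\sqrt q}+\chi_{s^e}(y)\Big]\Big\}.
\]
Say that a query \emph{touches} $e$ if $\ip{a_e}x>7/8$. The $e$-th bracket is nonpositive unless $e$ is touched. A query touches at most one index, because $\|a_e+a_{e'}\|\le\sqrt3<7/4$ for $e\ne e'$. Select the subgradient $0$ where $F=0$, and otherwise use Lemma~\ref{lem:signs} for the touched index. An answer then depends on $s^e$ only if $e$ is touched, and only through one query to $\chi_{s^e}$.

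There are $\lfloor N\rfloor$ episodes of $2\tau$ rounds each, which fit in the horizon since $2\tau N\le nN\le T$. Each episode draws an independent uniform index $e\in[M]$. In its $i$-th round,
\begin{equation}\label{eq:tent}
f_t(x,y)=F(x,y)-\beta_t\ip{a_e}x,\qquad\beta_t=\frac\beta\tau\min\{i,2\tau-i\},
\end{equation}
where $\beta=\min\{q^{-1/2},\sqrt{\tau V/(2N)}\}$. After the last episode, $f_t=F$. The coefficients $\beta_t$ sum to $\beta\tau$ over an episode and end at zero. Each episode adds at most $2\beta^2/\tau$ to the variation, so $V_T\le V$.

During an episode, the comparator is $(a_e,s^e/\sqrt q)$. There $F=0$, so it attains the minimum value $-\beta_t$ of $f_t$. It stays in place after the last episode. Thus it switches at most $N-1\le P$ times, and no round has negative regret.

\paragraph{The Third Term: Regret.}
The index $e$ of an episode is independent of the earlier play, which touched at most $QT$ indices. So $e$ is untouched at the start of the episode with probability at least $1/2$. Play does not depend on $s^e$ until $e$ is touched. Hence this event is determined by the episode indices and the other sign vectors, and conditionally on them $s^e$ is uniform.

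The episode has at most $2\tau Q\le q/4$ queries. By Lemma~\ref{lem:signs}, with conditional probability at least $1/2$, each one that touches $e$ has $\chi_{s^e}(y)\ge0$. In that case every point played in the episode satisfies, with $r=\ip{a_e}x$,
\[
f_t(x,y)\ge\frac{(16r-15)_+}{\sqrt q}-\beta_tr\ge-\frac{15}{16}\beta_t ,
\]
since $\beta_t\le q^{-1/2}$. Each episode therefore has expected regret at least $\beta\tau/64$. The total is $\Omega(N\beta\tau)=\Omega(\min\{\sqrt n\,N,n^{3/2}\sqrt{NV}\})$. \qed

\subsection{Upper Bound in Theorem~\ref{thm:minimax}}

\emph{Case $n=d$.} Here $1+\min\{P,T/k\}\le2N$, so Theorem~\ref{thm:second} gives the bound with the second entry of the minimum. If $N=1+P$, Theorem~\ref{thm:first} gives it with the first entry. Otherwise $N=T/d$ and $T/(1+P)<d$, which forces $d\le(T/V)^{1/3}$. The second entry $d\sqrt{TV}$ is then at most the first entry $T/\sqrt d$.

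\emph{Case $n=T<d$.} Here $P=0$ or $V\le T^{-2}$. Online gradient descent and \eqref{eq:average} give regret at most $\sqrt T+T^{3/2}\sqrt V\min\{1,P\}\le2\sqrt n$.

\emph{Case $n<\min\{d,T\}$.} Here $N=T/n$ and $n\ge(T/V)^{1/3}$, so the minimum equals $T/\sqrt n$. If $n=T/(1+P)$, this is the bound $\sqrt{T(1+P)}$ of \citet{ader}. Otherwise $n=(T/V)^{1/3}$. Restart online gradient descent every $\lceil n\rceil$ rounds, as in \citet{besbes}. By \eqref{eq:average} and Cauchy--Schwarz, its regret is $\cO(T/\sqrt n+n\sqrt{TV})=\cO(T/\sqrt n)$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

Work on the unit ball of $\R^d$. As above, choose $M=2T$ unit vectors $a_e$ with pairwise inner products at most $1/2$. Draw independent thresholds $\theta_e$ uniformly from $[7/8,1]$, and let
\[
F(x)=\max_{e\le M}\,(\ip{a_e}x-\theta_e)_+ .
\]
Select the subgradient $a_e$ where $\ip{a_e}x>\theta_e$, and $0$ where $F=0$.

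Use $\lfloor P\rfloor$ episodes as in \eqref{eq:tent}, now with $\tau=\lceil(P/V)^{1/5}\rceil$ and $\beta=1/(2\tau^2)$. They fit in the horizon, and $V_T\le P/(2\tau^5)\le V$. In an episode with index $e$, use the comparator $\theta_ea_e$, at which $F=0$. Playing a point with $\ip{a_e}x=r$ incurs regret at least
\[
(r-\theta_e)_+-\beta_t(r-\theta_e)\ge\tfrac12(r-\theta_e)_++\beta_t(\theta_e-r)_+\ge0 .
\]

With probability at least $1/2$, the index $e$ is untouched when its episode begins. Condition on the episode indices and the other thresholds, for which this happens; then $\theta_e$ is still uniform. Let $r_1,\dots,r_{2\tau}$ be the values of $\ip{a_e}{x_t}$ that the learner would play in this episode if the $e$-th piece of $F$ were absent. These do not depend on $\theta_e$. Actual play follows them up to and including the first $i$ with $r_i>\theta_e$.

Let $r^*=\max_ir_i$. Exclude the thresholds within $1/(64\tau)$ of some $r_i$, and those in $[r^*,r^*+1/32]$. This removes length at most $3/32$, so a remaining threshold occurs with probability at least $1/4$. For such a threshold there are two cases.
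\begin{itemize}
\item If $\theta_e<r^*$, the first overshoot costs at least $1/(128\tau)$.
\item If $\theta_e>r^*+1/32$, the episode costs at least $\beta\tau/32=1/(64\tau)$.
\end{itemize}
Each episode thus has expected regret $\Omega(1/\tau)$. Later rounds have nonnegative regret, so the total is $\Omega(P/\tau)=\Omega(P^{4/5}V^{1/5})$. \qed

\end{document}
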